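# The Price of Discarding Features in Staged Feature Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feature synthesis, candidate features for a linear SVM arrive in $n$ stages, and $M$ of them are selected after each stage. We ask how much is lost in the worst case if a discarded feature can never return. Loss is measured by the hard-margin objective on $L$ training examples, relative to the best $M$ features ever generated. For large $L$, batches fixed in advance and any budget $M\ge L^4$, we show that the best randomized selector loses a factor $L^{\Theta(\ell)}$, where $\ell=\log_2(2+\min\{\log_L n,L\})$. The exponent thus grows doubly logarithmically in $n$ and levels off at order $\log L$. The lower bound holds for every budget $M\ge2$. Deterministic selectors do much worse. With budget $L^b$ they lose $n^{1/b-o(1)}$ over polynomially many stages, and $2^{\Omega(L/\log L)}$ over sufficiently many. The hard examples have very small margins.

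**Key words:** Feature selection, Support vector machines, Online core-sets, Lower bounds

## 1 Introduction

Feature families used in object detection are often too large to enumerate, so it is natural to explore them in stages. Bar-Hillel, Levi, Krupka and Goldberg [1] build a human detector by alternating between a generator, which proposes a batch of features, and a selector, which chooses $M$ features for a linear SVM.

They consider two versions of this loop. In the *monotonic* version, everything generated so far remains a candidate. In the *non-monotonic* version, only the last selection and the new batch are candidates. The second version keeps the candidate set small, and using it throughout gave only a slightly worse classifier in their experiments. One may hope that a better selector than their SVM-PFS, or than SVM-RFE [2], would make it nearly lossless on all inputs.

We determine how far such an improvement can go. First, we construct generators that defeat every selector, whatever its running time. The loss compounds over the stages and eventually exceeds every polynomial in the number of examples. Second, we give a randomized selector showing that the construction has the right rate, provided that $M\ge L^4$ and the batches are fixed in advance. For $n=L^a$ stages, with $a\ge1$ fixed and $L$ large, the optimal loss then lies between
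$$L^{0.9+\log_2 a}\qquad\text{and}\qquad L^{3+\log_2 a}.$$
With $M=L^4$, every deterministic selector loses at least $L^{a/4-o(1)}$. Randomization therefore reduces the exponent from linear in $a$ to logarithmic in $a$.

### 1.1 Overview and related work

Fix labels $y\in\{-1,1\}^L$, with $L\ge5$ and both classes present. A feature is a column $x\in\mathbb R^L$. Equal columns may occur as different features. The margin $\gamma(S)$ of a feature set $S$ is defined by
$$\gamma(S)^{-2}=\min_{w,b}\Big\{\|w\|_2^2:\ y_i\Big(\sum_{j\in S}w_jx^j_i-b\Big)\ge1\ \text{ for all } i\Big\},$$
with $\gamma(S)=0$ if the constraints are infeasible.

A *selector with budget $M$* receives finite batches $T_1,\dots,T_n$. Starting from $S_0=\emptyset$, it chooses
$$S_t\subseteq S_{t-1}\cup T_t,\qquad |S_t|\le M.$$
It knows $n$ and $y$, has unlimited computing power, and may remember the values of discarded features. Let $\gamma^*$ be the best margin of at most $M$ features from $\bigcup_tT_t$. This is what an ideal monotonic procedure attains.

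A selector has *ratio* $\rho$ if, for every fixed sequence of batches, $\gamma(S_n)^2\ge(\gamma^*)^2/\rho$ with probability at least $1/2$. We write $\rho_{\rm rand}$ and $\rho_{\rm det}$ for the infimum of the ratio over randomized and deterministic selectors. Throughout, $n,M\ge2$.

Margin guarantees for a single round of feature selection were given by Paul, Magdon-Ismail and Drineas [3]. The staged problem is closer to the study of core-sets, with $L$ as the dimension. Volumetric spanners [4,5] summarize a batch by $O(L)$ vectors. Indyk et al. [6] show that a spectral loss of roughly $L$ is sufficient and necessary when small summaries are merged once. Repeated merging [7] pays such a factor at each level of a tree. For a fixed polynomial budget, the resulting guarantee is polynomial in $n$.

Chan [8] removes the dependence on the length of the stream, using a number of points at least exponential in the dimension. Woodruff and Yasuda [9] obtain size and distortion polynomial in the dimension and in the logarithms of the stream length and a condition number. Makarychev, Manoj and Ovsiankin [10] study streaming ellipsoidal approximation in terms of an aspect ratio, with lower bounds for a restricted class of algorithms. Agarwal and Sharathkumar [11] use nearly orthogonal vectors to prove streaming lower bounds with factors up to polynomial in the dimension.

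Our bounds involve no condition number. We know of no earlier lower bound, for arbitrary rules that retain a subset of their input, that is superpolynomial in the dimension. Nor do we know an earlier quasi-polynomial guarantee with a polynomial budget that is independent of both length and conditioning. The new ingredients are the nesting operation of Section 2 and the square-root reduction of Section 3. The latter uses Clarkson's sampling argument [12]. Lemmas 3 and 5 are versions of results in [4,5] and [8], proved here for completeness.

The theorems are stated in Section 3.1, and all proofs are in the appendix.

## 2 Adversarial feature generation

It is convenient to hide a linear functional first and convert it into a classification problem afterwards.

A *stream* in $\mathbb R^D$ is a random object with finitely many outcomes. It consists of batches $T_1,\dots,T_k$ of vectors, a linear functional $f$, and a vector $v^*$ in one of the batches with $f(v^*)=1$. Every vector is offered in $M$ copies. The selector sees only the batches. The stream is *$(\lambda,\beta)$-hard* if every selector with budget $M$ satisfies
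$$\mathbb E\sum_{v\in S_k}\big(f(v)^2-\lambda\big)_+\le\beta M.$$
The sum can only decrease under further pruning, even if $f$ is revealed. This is what allows hardness to accumulate.

**From streams to features.** One extra stage turns a stream into an SVM problem. The features obey the normalization used in [1].

**Lemma 1.** *A $k$-stage stream in dimension at most $L-4$ can be converted into $k+1$ batches of features with mean $0$ and sup-norm $1$. The first $k$ batches are the images of the stream's batches under a fixed affine map. For every outcome and every selector, $\gamma^*>0$ and*
$$\frac{\gamma(S_{k+1})^2}{(\gamma^*)^2}\le\frac{15}{M}\sum_{v\in S_k}f(v)^2. \tag{1}$$

**The basic stream.** Call unit vectors $u_1,\dots,u_N\in\mathbb R^d$ *$\mu$-incoherent* if $(u_i\cdot u_j)^2\le\mu$ for $i\ne j$. For $N\ge2$, such vectors exist with
$$\mu=1/\theta,\qquad d=\lceil4\theta\ln N\rceil. \tag{2}$$
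Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors violates the condition with probability at most $2N^{-2}$.

The basic stream offers all the $u_j$ in one stage. It then draws $J$ uniformly and sets $v^*=u_J$ and $f(v)=u_J\cdot v$. The selector keeps at most $M/N$ copies of $u_J$ on average, so this stream is $(\mu,1/N)$-hard.

Taking $3M$ orthonormal vectors and applying (1) shows that $\rho_{\rm rand}=\infty$ when $3M\le L-4$. The question is therefore of interest only for larger budgets.

**Nesting.** We now replace each $u_j$ by an entire stream. Take $N$ independent copies of a stream in $\mathbb R^D$, with functionals $f_1,\dots,f_N$. Play them in order in $\mathbb R^d\oplus\mathbb R^D$, embedding copy $j$ by the linear map $\iota_j$, where
$$\iota_1(v)=(0,v),\qquad \iota_{j+1}(v)=\varepsilon^{-1}\big(\iota_j(v)-f_j(v)\,(u_j,0)\big). \tag{3}$$
The map $\iota_j$ depends only on earlier copies. Draw $J$ uniformly and independently, and define
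$$F(u,v)=u_J\cdot u+\sum_{i=1}^N\varepsilon^{i-1}(u_J\cdot u_i)f_i(v).$$
Induction on $j$ gives
$$F(\iota_jv)=\sum_{i\ge j}\varepsilon^{i-j}(u_J\cdot u_i)f_i(v)=(u_J\cdot u_j)f_j(v)+O(\varepsilon). \tag{4}$$
The error is uniform over offered vectors, because there are finitely many outcomes. The new distinguished vector is $v^*=\iota_Jv_J^*$, and the new functional is $f=F/F(v^*)$. Note that $F(v^*)=1+O(\varepsilon)$.

All copies reuse the same $D$ coordinates, each at its own scale. Nesting thus adds the dimensions while multiplying the losses.

**Lemma 2.** *Nest a $(\lambda,\beta)$-hard stream with $k$ stages in $\mathbb R^D$, using $N$ vectors in $\mathbb R^d$ that are $\mu$-incoherent. The result has $Nk$ stages and dimension $D+d$. For any*
$$\beta'>(1+N\mu)\beta+\lambda/N,$$
*it is $(\mu\lambda,\beta')$-hard once $\varepsilon$ is small enough.*

The factor $N\mu$ accounts for lucky guesses collected from many copies. To offset it, we will take the number of alternatives at each level to be the square of the number at the next level out. This repeated squaring is the source of the double logarithm.

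## 3 Randomized feature pruning

The selector undoes the squaring by taking repeated square roots. Write $A(S)=\sum_{v\in S}vv^{\top}$. A set $B$ *covers* $v$ if $vv^\top\preceq A(B)$, and *misses* $v$ otherwise.

**Lemma 3** (cf. [4,5]). *Every finite family $H$ in $\mathbb R^L$ has a subfamily $B(H)$ of at most $2L$ vectors that covers all members of $H$.*

We fix one such choice for each $H$ and call it the *spanner* of $H$.

Algorithm 1 simulates a selector $H_1,H_2,\dots$ with budget $m$ while holding far fewer vectors. Its basic component is a *pool*, defined as follows. Let $p=L/\sqrt m$, mark each arriving vector independently with probability $p$, and let $Q_t$ be the marked part of $H_t$. The pool $P_t$ keeps $P_{t-1}\cap H_t$. It also admits the newly arrived members of $Q_t$, provided that $|Q_t|\le2pm$.

Call $v\in H_t$ *deep* at time $t$ if $B(P_t)$ misses $v$ with probability at most $1/2$, and *shallow* otherwise. This probability is over the marks, with $H_1,\dots,H_t$ fixed. Depth therefore does not depend on the marks actually drawn.

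---

**Algorithm 1** Square-root reduction

**Input:** the successive selections $H_t$ of a selector with budget $m\ge L^2$.

At each stage $t$:

1. Update $\lceil2\log_2m\rceil$ independent pools.
2. Give each shallow $v\in H_t$ a *private set*:
   - If $v$ has just arrived, use $\{v\}$.
   - If $v$ was shallow at time $t-1$, keep its private set.
   - If $v$ was deep at time $t-1$, use the spanner at time $t-1$ of a pool whose spanner covered $v$. If there is none, use $\emptyset$.
3. Output $H'_t$, the union of the pools and these private sets.

---

**Lemma 4.** *Let $L$ be large and $m\ge L^2$. Algorithm 1 is a selector with budget $O(L\sqrt m\ln m)$. For every fixed input, with probability at least $1-1/m$, each member of $H_n$ is covered by a set of at most $2L$ members of $H'_n$.*

We can start the reduction from the selector that keeps the spanner of every batch, which has budget $2Ln$. For very large $n$ we start instead from the following version of Chan's construction.

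**Lemma 5** (cf. [8]). *There is a deterministic selector with budget $2^{O(L^2)}$ such that, for any number of stages, every offered $v$ satisfies $|v\cdot z|\le2\max_{u\in H_n}|u\cdot z|$ for all $z\in\mathbb R^L$.*

The last step passes from single features to sets of $M$ features.

**Lemma 6.** *Suppose a selector with budget $m$ has the following guarantee on every fixed sequence of $n$ batches: with probability at least $3/4$, all offered vectors satisfy $vv^\top\preceq R\,A(S_n)$. Then $\rho_{\rm rand}\le1+4mR$ for every budget $M\ge m$.*

### 3.1 Theoretical Analysis

**A limit on all selectors:** Repeated nesting gives a bound that does not depend on the budget.

**Theorem 1.** *Let $r\ge0$, $q\ge1$ and $\theta\ge2$ be integers, and put $N=(q\theta)^{2^r}$. If*
$$n\ge N/\theta+1\qquad\text{and}\qquad(r+1)\lceil4\theta\ln N\rceil+q\le L-4,$$
*then $\rho_{\rm rand}\ge q\,\theta^{r+1}/2^{r+7}$ for every $M\ge2$.*

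The comparison classifier in the proof uses copies of only two features. If it is restricted to one copy of each, the bound weakens by a factor of at most $M$. For polynomial budgets, the eventual superpolynomial loss is therefore not caused by duplication.

**The optimal rate:** Combining Theorem 1 with Algorithm 1 gives the main result.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for large $L$. The lower bounds hold for all $M\ge2$, and the upper bounds for all $M\ge L^4$.*

1. *If $2\le n\le L$, then $c\,nL/\ln L\le\rho_{\rm rand}\le1+8nL$.*
2. *If $n=\lceil L^a\rceil$, with $a\ge1$ fixed and $L$ large in terms of $a$, then*
$$L^{0.9+\log_2a}\le\rho_{\rm rand}\le L^{3+\log_2a}.$$
3. *For every $n\ge2$, with $\ell=\log_2(2+\min\{\log_Ln,L\})$,*
$$L^{c\ell}\le\rho_{\rm rand}\le L^{C\ell}.$$

In particular, for $M\ge L^4$ the worst ratio over all numbers of stages is $L^{\Theta(\log L)}$.

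**The need for randomness:** In [1], random selection is used to deal with redundant features. Here it is needed for a different reason.

**Theorem 3.** *Let $r\ge1$ and $\theta\ge2$ be integers. If*
$$n\ge(M+1)^{r-1}+1\qquad\text{and}\qquad r\lceil4\theta\ln(M+1)\rceil\le L-4,$$
*then $\rho_{\rm det}\ge\theta^r/16$. In particular, fix $a,b>0$ and let $M=\lceil L^b\rceil$. Then $\rho_{\rm det}\ge n^{1/b-o(1)}$ for $n=\lceil L^a\rceil$, and $\rho_{\rm det}\ge2^{\Omega(L/\log L)}$ for sufficiently large $n$. The same bounds hold for randomized selectors if the generator may inspect the current selection.*

Several operators in [1] build new features from selected ones. Our lower bounds apply to the worst case over such adaptive generators. The upper bounds require batches that do not depend on the selector's random choices, and Theorem 3 shows that this assumption cannot be dropped in general.

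## 4 Conclusions and Future Work

No selector makes non-monotonic synthesis polynomially competitive with monotonic synthesis on all inputs. For fixed batches and $M\ge L^4$, randomization keeps the loss quasi-polynomial in $L$, and this is optimal up to the constant in the exponent.

The exact exponent in Theorem 2(2) remains open, as do matching upper bounds for most budgets between $L$ and $L^4$. We have not addressed the running time of the selector. Finally, the repeated rescaling in (3) makes the margins of our examples very small. The results of [9] suggest that well-conditioned features behave much better, which would be consistent with the experiments in [1].

## Appendix

### Proofs

**Lemma 1:**

*Proof.* We describe a feature $x$ by its signed column $z=y\otimes x$, where $\otimes$ is the entrywise product. Then $x$ has mean zero exactly when $z\cdot y=0$.

Number the examples so that the first two belong to a class with at least three members. Let
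$$V=\{v\in\mathbb R^L:\ v_1=v_2=0,\ v\cdot\mathbf 1=v\cdot y=0\}.$$
This space has dimension $L-4$. Place the stream in $V$ and write $f(v)=g\cdot v$ with $g\in V$. Let $\eta>0$ be a constant that is small enough for all outcomes.

Replace each vector $v$ by
$$z(v)=e_1-e_2+\eta v.$$
In the extra stage, offer $M$ copies of $z^\circ/\sigma$, where
$$z^\circ=z(v^*)-\eta^2(\mathbf 1-\bar y\,y),\qquad\sigma=\|z^\circ\|_\infty\in[1/2,2],$$
and $\bar y$ is the mean label. All these columns are orthogonal to $y$ and have sup-norm $1$.

The unsigned columns $x^*=y\otimes z(v^*)$ and $x^\circ=y\otimes z^\circ$ satisfy
$$\eta^{-2}(x^*-x^\circ)+\bar y\,\mathbf 1=y.$$
Spread the two weights evenly over $\lfloor M/2\rfloor\ge M/3$ copies each. This gives a feasible classifier with $\|w\|^2\le3(1+\sigma^2)/(M\eta^4)$. Hence $(\gamma^*)^2\ge M\eta^4/15$.

Let $\pi_0$ vanish on examples $1,2$ and spread mass $1/2$ uniformly over the remaining examples of each class. Then $\pi_0\perp V$. For small $\eta$, the vector $\pi=\pi_0+\eta g$ is a probability vector, and
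$$\pi\cdot y=0,\qquad\pi\cdot z(v)=\eta^2f(v),\qquad\pi\cdot z^\circ=0.$$
Average the constraints of any feasible classifier on $S_{k+1}$ with weights $\pi$. By Cauchy–Schwarz,
$$1\le\sum_{j\in S_{k+1}}w_j\,(\pi\cdot z^j)\le\|w\|\,\eta^2\Big(\sum_{v\in S_k}f(v)^2\Big)^{1/2}.$$
Thus $\gamma(S_{k+1})^2\le\eta^4\sum_{v\in S_k}f(v)^2$, and (1) follows. ∎

**Lemma 2:**

*Proof.* By conditioning on its random choices, we may assume that the selector is deterministic. Let $S^j$ be the vectors of copy $j$, in their original coordinates, that are held at the end. Put
$$X_j=\sum_{v\in S^j}\big(f_j(v)^2-\lambda\big)_+.$$
Condition on the copies before $j$. Then $\iota_j$ is fixed, and the selector acts on copy $j$ as a selector with budget $M$. Pruning after that copy has ended can only decrease the sum. Hence $\mathbb EX_j\le\beta M$.

First ignore the error term in (4). A copy $j\ne J$ contributes at most $\mu X_j$ to $\sum_v(f(v)^2-\mu\lambda)_+$. Copy $J$ contributes at most $X_J+\lambda|S^J|$.

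The index $J$ is independent of all the copies and of the selection. Therefore $\mathbb EX_J\le\beta M$ and $\mathbb E|S^J|\le M/N$. The expected total is at most
$$\big((1+N\mu)\beta+\lambda/N\big)M.$$
The error in (4) and the normalization of $F$ add $O(\varepsilon)M$, uniformly over selectors. ∎

**Lemma 3:**

*Proof.* Assume $|H|>2L$ and work in the span of $H$. Choose $B$ of size $2L$ maximizing $\det A(B)$. It covers its own members.

For $v\in H\setminus B$, let $A'=A(B)+vv^\top$. The $2L+1$ numbers $u^\top A'^{-1}u$, for $u\in B\cup\{v\}$, sum to at most $L$. Since
$$\det(A'-uu^\top)=(1-u^\top A'^{-1}u)\det A',$$
maximality of $B$ implies that the number belonging to $v$ is the smallest. It is thus at most $1/2$. Hence $vv^\top\preceq A'/2$, which rearranges to $vv^\top\preceq A(B)$. ∎

**Lemma 4:**

*Proof.* *Validity.* Pools admit only new arrivals. A private set is either a new arrival or a subset of $H'_{t-1}$. Hence $H'_t\subseteq H'_{t-1}\cup T_t$.

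*Budget.* If $|Q_t|\le2pm$, we use $P_t\subseteq Q_t$. Otherwise $P_t\subseteq P_{t-1}$. By induction, $|P_t|\le2pm$ always.

By the Chernoff bound, $|Q_s|>2pm$ has probability at most $e^{-pm/3}$ at any fixed time $s$. The event $P_t\ne Q_t$ requires this to happen at the arrival time of some member of $H_t$. Thus
$$\Pr(P_t\ne Q_t)\le me^{-pm/3}.$$

Put $K=4\sqrt m\ln m$. Call a set $B\subseteq H_t$ of size at most $2L$ *bad* if it misses more than $K$ members of $H_t$. A given bad set covers all of $Q_t$ with probability at most $e^{-pK}=m^{-4L}$. There are at most $(m+1)^{2L}\le m^{3L}$ such sets. If $P_t=Q_t$, then $B(P_t)$ covers all of $Q_t$. So the expected number of members of $H_t$ missed by $B(P_t)$ is at most
$$K+m\big(m^{-L}+me^{-L\sqrt m/3}\big)\le K+1.$$
It follows that at most $2K+2$ vectors are shallow. Therefore, always,
$$|H'_t|\le2pm\lceil2\log_2m\rceil+2L(2K+2)=O(L\sqrt m\ln m).$$

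*Covering.* Fix $v\in H_n$. If $v$ was never deep, its private set is $\{v\}$. Otherwise let $s$ be the last time at which it was deep. This time is determined by the input alone. Except with probability $m^{-2}$, the spanner of some pool covers $v$ at time $s$.

If $s=n$, that spanner lies in $H'_n$. If $s<n$, such a spanner becomes the private set of $v$ and is held until the end. A union bound over $H_n$ completes the proof. ∎

**Lemma 5:**

*Proof.* Feed the points of each batch one at a time, and put $\delta=4^{-(L+2)}$. For $0\le d\le L$, we construct a rule for points in a $d$-dimensional affine space. It keeps a set $H$ of at most $m_d$ points from the set $P$ seen so far. For every affine function $\phi$, it guarantees
$$\max_P\phi-\max_H\phi\le\epsilon_d\,\omega,\qquad\omega=\max_P\phi-\min_P\phi.$$
For $d=0$, keep the first point, so that $m_0=1$ and $\epsilon_0=0$.

For $d\ge1$, keep the first point, take it as the origin, and discard later copies of it. Fix coordinates and use the sup-norm. Class $j$ consists of the points with $2^j\le\|v\|<2^{j+1}$. It is *live* until a point of norm at least $2^{j+1}/\delta$ has arrived. At most $\log_2(1/\delta)+2$ nonempty classes are live at once.

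Points are passed to $(d-1)$-dimensional rules through proxies. A point is kept as long as its current proxy is kept.

* *Live classes.* Let $e$ be the first member of the class, and let $i$ be a coordinate with $|e_i|=\|e\|$. For a member $v$, round $v_i/e_i\in[-2,2]$ to the nearest multiple $\tau$ of $\delta$. Its proxy is $v+(\tau-v_i/e_i)e$. The proxies lie in at most $4/\delta+1$ parallel hyperplanes, and each hyperplane has its own rule.
* *Other classes.* Let $e$ be the point whose arrival ended the life of the class, with $|e_i|=\|e\|$. Every member $v$ still kept, and every later member, receives the new proxy $v-(v_i/e_i)e$. Here $|v_i/e_i|\le\delta$. The proxy goes to a permanent rule for the hyperplane on which coordinate $i$ vanishes, and the class's own rules are deleted. There are $d$ permanent rules in all.

This gives $m_d\le2^{O(L)}m_{d-1}$, so $m_L=2^{O(L^2)}$.

Since the origin and $e$ belong to $P$, passing to a proxy changes $\phi$ by at most $\delta\omega$. The range of $\phi$ over proxies thus has length at most $2\omega$. One passage through a lower-dimensional rule therefore lowers the best available value by at most $(2\delta+2\epsilon_{d-1})\omega$.

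Follow a maximizer of $\phi$ into its first rule. If that rule is deleted, follow its best surviving point into a permanent rule. There are at most two passages, so we may take $\epsilon_d=4\delta+4\epsilon_{d-1}$. Hence $\epsilon_L\le4^{L+1}\delta=1/4$.

Finally, let $h=\max_{v\in P}|v\cdot z|$, and choose the sign of $\phi(v)=\pm v\cdot z$ so that $\max_P\phi=h$. Then $\omega\le2h$, and so $\max_H\phi\ge h/2$. ∎

**Lemma 6:**

*Proof.* Run $k=\lfloor M/m\rfloor$ independent copies of the selector in series. The first receives the original batches. At each stage, whatever copy $i$ discards forms the batch of copy $i+1$. The union of their selections is a selector with budget $M$. Let $S$ be its final set.

The input of each copy is independent of that copy's random choices, so each copy fails with probability at most $1/4$. By Markov's inequality, at least $k/2$ copies succeed with probability at least $1/2$. Assume that they do.

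An offered vector $v\notin S$ has passed through every copy. The copies hold disjoint sets, so $(k/2)vv^\top\preceq R\,A(S)$. Any set $S^*$ of at most $M$ offered features therefore satisfies
$$A(S^*)\preceq(1+2RM/k)A(S)\preceq\rho\,A(S),\qquad\rho=1+4mR.$$

Let $X_S$ and $X_{S^*}$ be the matrices of feature columns. The last inequality implies that $X_{S^*}=X_SG$, where $G=X_S^{+}X_{S^*}$ has squared operator norm at most $\rho$. A classifier $(w,b)$ on $S^*$ thus has the same training outputs as $(Gw,b)$ on $S$. Hence $\gamma(S)^2\ge\gamma(S^*)^2/\rho$. ∎

**Theorem 1:**

*Proof.* For $1\le i\le r+1$, let $N_i=(q\theta)^{2^{r+1-i}}$. Then $N_1=N$, $N_i=N_{i+1}^2$ and $N_{r+1}=q\theta$. By (2), there are $1/\theta$-incoherent families of all these sizes in dimension $d=\lceil4\theta\ln N\rceil$.

Start with the basic stream on $N_1$ vectors, and nest successively with $N_2,\dots,N_{r+1}$ vectors. We claim that level $i$ is $(\theta^{-i},\beta_i)$-hard, where, up to an arbitrarily small additive error,
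$$\beta_i=\frac{2^i-1}{\theta^{i-1}N_i}.$$
This holds for $i=1$. For the induction step, use Lemma 2 and $1+N_{i+1}/\theta\le2N_{i+1}/\theta$:
$$\frac{2N_{i+1}}{\theta}\cdot\frac{2^i-1}{\theta^{i-1}N_{i+1}^2}+\frac1{\theta^iN_{i+1}}=\frac{2^{i+1}-1}{\theta^iN_{i+1}}.$$

Nest once more, using $q$ orthonormal vectors, so that $\mu=0$. The result is $(0,\beta)$-hard, with $\beta$ arbitrarily close to $2^{r+1}/(q\theta^{r+1})$. It has dimension $(r+1)d+q$ and $qN_2\cdots N_{r+1}=N/\theta$ stages.

Apply Lemma 1, padding with empty batches if necessary. By Markov's inequality, the sum in (1) is at most $3\beta M$ with probability at least $2/3$. For any randomized selector, some fixed outcome of the stream therefore gives $\gamma(S_n)^2\le45\beta(\gamma^*)^2$ with probability at least $2/3$. Hence
$$\rho_{\rm rand}\ge\frac1{45\beta}\ge\frac{q\,\theta^{r+1}}{2^{r+7}}.\qquad∎$$

**Theorem 2:**

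*Proof.* *Lower bounds.* We apply Theorem 1 three times.

(1) Take $r=0$, $q=\min\{n-1,\lfloor L/3\rfloor\}$ and $\theta=\lfloor L/(30\ln L)\rfloor$. Both conditions hold, and $q\theta=\Omega(nL/\ln L)$.

(2) Write $1+a=2^rx$ with $x\in[1,2)$, so that $r\ge1$. Take $q=\lfloor L^{x-1}\rfloor$ and $\theta=\lfloor L/\ln^2L\rfloor$. The required dimension is $o(L)$, and $N/\theta\le L^a/\ln^2L$. The resulting bound is $L^{r+x-o(1)}$. Since $x-\log_2x>0.91$ on $[1,2]$, we have $r+x>0.91+\log_2a$.

(3) Take $q=1$ and $\theta=\lfloor\sqrt L\rfloor$. Let $r$ be the largest integer with
$$2^r\le\min\{1+\log_Ln,\ L^{1/3}\}.$$
The required dimension is $O(L^{5/6}\ln^2L)$. The integer $N/\theta$ is at most $\sqrt n$, hence at most $n-1$. The bound is $(\theta/2)^{r+1}/64\ge L^{(r+1)/3}$, and $\ell\le4(r+1)$.

*Upper bounds.* Start with the selector that keeps all batch spanners, with budget $m_0=2Ln$. Apply Algorithm 1 a total of $r$ times with independent randomness, holding only the last output. The budgets satisfy $m_{i+1}=O(L\sqrt{m_i}\ln m_i)$, and we may take each $m_{i+1}\ge L^2$.

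Lemma 4 applies to each step after conditioning on the earlier ones. Below we always have $r=O(\log L)$, and $m_0\ge L^2$ whenever $r\ge1$. So all steps succeed with probability at least $1-r/L^2\ge3/4$.

If $v$ is covered by at most $2L$ vectors $u$, each satisfying $uu^\top\preceq R'A(S)$, then $vv^\top\preceq2LR'A(S)$. The last cover in the chain is a subset of the final selection and costs no factor. The hypothesis of Lemma 6 thus holds with $m=m_r$ and $R=(2L)^r$.

(1) Take $r=0$.

(2) Write $a=2^rx$ with $x\in[1,2)$. The recursion gives
$$m_r\le L^{2+(a-1)2^{-r}+o(1)}\le L^4.$$
The ratio is at most $L^{r+2+x-2^{-r}+o(1)}$. Since $x-\log_2x\le1$ on $[1,2]$, this is at most $L^{3+\log_2a}$ for large $L$.

(3) If $\log_Ln>L$, start from Lemma 5 instead. This increases the bound on $R$ by a factor of at most $4$. In either case, $\log\log_Lm_0=O(\ell)$. While $m_i>L^4$, the recursion gives $m_{i+1}\le m_i^{0.8}$. The budget therefore falls to at most $L^4$ after $r=O(\ell)$ steps. Lemma 6 gives
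$$\rho_{\rm rand}\le1+16L^4(2L)^r=L^{O(\ell)}.\qquad∎$$

**Theorem 3:**

*Proof.* Use $M+1$ vectors that are $1/\theta$-incoherent for the basic stream and for each of $r-1$ nestings. The result has $(M+1)^{r-1}$ stages and dimension $r\lceil4\theta\ln(M+1)\rceil$.

Each index $J$ affects only batches offered after its own stream has ended. A generator that sees the selection may therefore choose $J$ at that moment. We show by induction that, at level $i$, it can ensure $f(v)^2\le\theta^{-i}$ for all retained vectors of that stream, up to an arbitrarily small error.

In the basic stream, choose $J$ so that no copy of $u_J$ is held. In a nested stream, play the inductive strategy in each of the $M+1$ copies. At the end, some copy has no retained vector. Choose that copy as $J$, and (4) gives the claim. The parameters $\varepsilon$ can be fixed in advance, since there are finitely many outcomes.

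Lemma 1 now gives $\gamma(S_n)^2\le16\,\theta^{-r}(\gamma^*)^2$ on every run. This proves the bound for a generator that inspects the selection. Against a deterministic selector, the same play is one fixed sequence of batches, which proves the bound on $\rho_{\rm det}$.

For $n=\lceil L^a\rceil$, take $r=\lceil a/b\rceil$ and $\theta=\lfloor L/\ln^2L\rfloor$. For sufficiently large $n$, take $\theta=2$ and $r=\lfloor(L-4)/\lceil8\ln(M+1)\rceil\rfloor$. ∎
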